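# A Fibonacci Limit On Bouncing Messages For Generalized Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized inference on trees with generic positive potentials, using protocols whose messages are real numbers that depend smoothly on the evidence. For binary variables, let the evidence be within $\varepsilon$ of a hard or generic reference, and cut an edge with more than $k$ clamped leaves on each side. If $k$ numbers cross the edge, the best attainable error has order exactly $\varepsilon^{\mathrm{Fib}_{k+2}}$. For $q$-state variables, exact inference takes exactly $(q-1)(1+\ell)$ numbers across an edge between hidden nodes that has $\ell$ clamped leaves on its smaller side.

## 1 Introduction

Belief propagation (BP) solves inference on a tree with one message in each direction of every edge. If the variables have $q$ states, a message consists of $q-1$ real numbers, however much evidence lies behind it.

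In generalized inference, the evidence prescribes the marginals of some nodes, and one seeks the distribution with these marginals that is closest to the prior in KL-divergence. [Teh and Welling, 2001] solved this problem on trees by merging BP with iterative proportional fitting (IPF). In their algorithm, IPF-BP, messages bounce off the clamped nodes. They noted that it does not in general terminate, and considered how to schedule it economically. The algorithm has since been used for multi-marginal optimal transport [Haasler et al., 2021]. Complexity bounds and linear convergence rates are known for such scaling methods [Fan et al., 2022, Carlier, 2022, Eckstein and Lakhal, 2025]. These results concern particular update rules, and leave open how much better a different choice of messages could do.

The natural model for this question is that of [Abelson, 1980], where local computation is free and a message is any smooth real function of what its sender knows. Abelson's lower bound is the rank of a mixed Hessian, which for binary generalized inference is at most two. The closest earlier work is [Luo and Tsitsiklis, 1991]. They overcame the same obstacle for a root of a polynomial whose coefficients are shared additively between two parties, proving that exact computation costs as much as sending all the coefficients. Their theorem does not say how accurate a shorter exchange can be.

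Limits on accuracy are known for a single solver that evaluates a function and its derivatives [Brent et al., 1973, Kung and Traub, 1974]. In particular, [Colbrook, 2026] recently used Wronskians to prove the Kung–Traub conjecture, that $k$ evaluations without memory give order at most $2^{k-1}$. Our setting differs in that messages are arbitrary nonlinear functions, and each party must learn from the other where its own function matters.

In this paper we determine the best order of accuracy for every schedule of messages across an edge, for binary variables and generic potentials, as long as neither side sends as many numbers as it holds. Each number adds at most the sender's order of accuracy to the receiver's, and this gain can always be achieved. The optimal orders are therefore Fibonacci numbers. Near hard evidence, ten crossings of IPF-BP give order 11, while the optimum is 144. The same law holds for the problem of Luo and Tsitsiklis.

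We then determine the cost of exact inference for any number of states. For generic potentials, the best differentiable protocol simply sends all the evidence to a central node. On a hidden Markov chain this takes quadratically many numbers, where BP takes linearly many.

## 2 Generalized Inference as a Two-Party Problem

Consider a tree with strictly positive potentials, whose variables $X_i$ take values in $\{0,\dots,d\}$, where $d=q-1\ge1$. The leaves are clamped and all other nodes are hidden. The generalized posterior is obtained by multiplying the prior by a weight $w_{i,a}$ whenever leaf $i$ is in state $a\geq1$, with the weights chosen to produce the prescribed marginals.

### 2.1 Bounce functions

Fix a *hidden edge* $(uv)$, that is, an edge between two hidden nodes. It separates the tree into a side A containing $u$ and a side B containing $v$. Collect the prescribed probabilities of the nonzero states into vectors $x\in\mathbb R^n$ for A and $y\in\mathbb R^{n'}$ for B. Thus $n$ is $d$ times the number of leaves of A, and we index the coordinates of $x$ by $\alpha=(i,a)$.

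The evidence is *soft* if every state of every leaf has positive prescribed probability. The *hard point* $(x,y)=(0,0)$ is the observation that all leaves are in state 0. Any other hard observation can be relabelled into this one.

Let $Z(w)\in\mathbb R^q$ list, for each state of $X_u$, the total weight of the configurations of A. Then

$$Z(w)=\pi_0+\sum_{\alpha=1}^n w_\alpha\pi_\alpha+O(|w|^2) \tag{1}$$

with positive vectors $\pi_\alpha$. Here $\pi_0$ comes from observing all leaves of A in state 0, and $\pi_{(i,a)}$ from changing leaf $i$ to state $a$.

Suppose that $u$ receives the message $z=(1,t)$ from $v$, with $t\in\mathbb R^d_{>0}$. Side A fits its evidence by solving

$$x_\alpha=w_\alpha\frac{\partial}{\partial w_\alpha}\log\langle z,Z(w)\rangle \tag{2}$$

for $w=w(t,x)$. The belief at $u$ and the message returned to $v$ are

$$b(t,x)=\frac{z\odot Z(w)}{\langle z,Z(w)\rangle},\qquad (1,f(t,x))\propto\Psi_{uv}^{\top}Z(w)\propto \Psi_{uv}^{\top}\,\frac{b(t,x)}{z}, \tag{3}$$

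where $\Psi_{uv}$ is the edge potential, and $\odot$ and the last division act entrywise. We call $f$ the *bounce function* of A, and write $g$ for that of B. The messages of the generalized posterior satisfy

$$s=f(t,x),\qquad t=g(s,y). \tag{4}$$

**Lemma 1** *At soft evidence and at the hard point, $b,f,g$ and the true messages $t(x,y),s(x,y)$ are analytic, $\partial_tb$ is injective, and $I-\partial_tf\,\partial_sg$ is invertible at the true messages. Moreover,*

$$\frac{\partial b}{\partial x_\alpha}(t,0)=\frac{z\odot\pi_\alpha}{\langle z,\pi_\alpha\rangle}-\frac{z\odot\pi_0}{\langle z,\pi_0\rangle}. \tag{5}$$

**Proof.** First take soft evidence. In a minimal exponential family on a finite set, the map from natural parameters to means is an analytic bijection onto the interior of the mean polytope, with positive definite Jacobian. Applied to the leaf indicators of A, this shows that $w(t,x)$ is unique and analytic. Including the indicators of $X_u$ shows that $\partial_tb$ is injective. A positive solution of (4) yields weights that fit all the evidence, so the same fact for the whole tree shows that this solution is unique.

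Suppose that $\delta s=\partial_tf\,\delta t$ and $\delta t=\partial_sg\,\delta s$. Change the weights of A by $\partial_tw\,\delta t$, and those of B correspondingly. To first order, the two messages change by $\delta s$ and $\delta t$, and no leaf marginal changes. The Jacobian for the whole tree is nonsingular, so the weights did not change, and $\delta s=\delta t=0$. This proves invertibility.

Near $w=0$, equation (2) reads

$$x_\alpha=w_\alpha\left(\frac{\langle z,\pi_\alpha\rangle}{\langle z,\pi_0\rangle}+O(|w|)\right).$$

It has an analytic solution near $x=0$. This solution is positive for positive $x$, and so extends the previous one. Substituting it into (3) gives (5). At $x=0$ we have $b\propto z\odot\pi_0$, so $\partial_tb$ is injective and $\partial_tf=0$.

In both cases the implicit function theorem now applies to (4). □

Since $\partial_tb$ is injective, finding the belief at $u$ is equivalent for A to finding $t$, whether exactly or to a given order. Likewise, B must find $s$. Differentiating (4) gives

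$$\partial_xs=(I-\partial_tf\,\partial_sg)^{-1}\partial_xf. \tag{6}$$

We say that the potentials are in *general position* at $(uv)$ if $\Psi_{uv}$ is invertible, any $q$ of the vectors $\pi_0,\dots,\pi_n$ are linearly independent, and the same holds on side B. In that case (3) shows that $f$ is obtained from $b$ by a local diffeomorphism that depends only on $t$.

On every tree, almost all potentials are in general position at all hidden edges. Indeed, each determinant involved is a polynomial in the potentials, so it suffices to make it nonzero once. Put identity matrices on the hidden edges within A, set the node potentials to one, and let each leaf edge have potential one when the leaf is in state 0. Then $\pi_0$ is the all-ones vector, and the other $\pi_\alpha$ can be chosen freely.

### 2.2 Protocols

Both sides know the potentials, but only A knows $x$ and only B knows $y$. A *schedule* specifies who speaks at each step. At step $l$ the speaker sends one real number,

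$$m_l=\varphi_l(x,m_1,\dots,m_{l-1})\quad\text{or}\quad m_l=\varphi_l(y,m_1,\dots,m_{l-1}).$$

At the end A outputs an estimate of $t$ and B an estimate of $s$, each a function of its own evidence and the messages. The protocol is *smooth* if all these functions are $C^\infty$. Some regularity is necessary, since otherwise one number could hold all the digits of $x$.

Let $W_k$ be the span of the vectors $(\nabla_x\varphi_l)(x,m_1,\dots,m_{l-1})$ over the steps $l\le k$ at which A speaks. These gradients are taken with the earlier messages held fixed. Define $W'_k$ in the same way for B. The chain rule and induction on $k$ give the observation that underlies Abelson's bound:

$$\nabla_x\big[\psi(y,m_1,\dots,m_k)\big]\in W_k,\qquad \nabla_y\big[\psi(x,m_1,\dots,m_k)\big]\in W'_k \tag{7}$$

for every differentiable $\psi$, where the messages are now regarded as functions of $(x,y)$.

## 3 The Accuracy of $k$ Messages

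In this section the variables are binary, so $s$ and $t$ are scalars. Fix reference evidence $(x^\circ,y^\circ)$, soft or hard, with true messages $t^\circ,s^\circ$. The protocol may be designed for this reference and need only be smooth near it. Put $\varepsilon=|x-x^\circ|+|y-y^\circ|$. An estimate has *order* $p$ if its error is $O(\varepsilon^p)$ as $\varepsilon\to0$.

Given a schedule, define integers $p_k$ for A and $p_k'$ for B by $p_0=p'_0=1$ and

$$(p_k,p'_k)=\begin{cases}(p_{k-1},\;p_{k-1}+p'_{k-1})&\text{if A speaks at step }k,\\ (p_{k-1}+p'_{k-1},\;p'_{k-1})&\text{if B speaks at step }k.\end{cases} \tag{8}$$

If A's turns up to step $k$ are $k_1<\dots<k_j$, then

$$p'_k=1+\sum_{i=1}^jp_{k_i-1}, \tag{9}$$

and symmetrically for $p_k$. We shall show that these are the optimal orders.

### 3.1 Regular references

Write $\gamma_r=\partial_t^r\nabla_xf\in\mathbb R^n$. We call the reference *regular* if $\gamma_0,\dots,\gamma_{n-1}$ are linearly independent at $(t^\circ,x^\circ)$, and the corresponding condition holds for $g$.

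**Lemma 2** *For binary potentials in general position, the hard point and almost every soft reference are regular.*

**Proof.** The odds $\theta_\alpha=\pi_\alpha(1)/\pi_\alpha(0)$, for $0\le\alpha\le n$, are positive and distinct. By (3) and (5),

$$\frac{\partial f}{\partial x_\alpha}(t,0)=\chi(t)\,\frac{\theta_\alpha-\theta_0}{1+\theta_\alpha t},$$

where $\chi$ is analytic, nowhere zero and independent of $\alpha$. Suppose that $c$ is orthogonal to $\gamma_0,\dots,\gamma_{n-1}$ at the hard point. Then $\sum_\alpha c_\alpha(\theta_\alpha-\theta_0)/(1+\theta_\alpha t)$ has a zero of multiplicity at least $n$ at $t^\circ$. Its numerator has degree less than $n$, so it vanishes identically. As the poles are distinct, $c=0$.

The determinant of $\gamma_0,\dots,\gamma_{n-1}$ at $(t(x,y),x)$ is thus analytic on the connected set of soft evidence and has a nonzero limit at the hard point. It is therefore nonzero almost everywhere. The same argument applies to $g$. □

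### 3.2 The lower bound

**Theorem 1** *Consider a regular reference and a smooth protocol of $k$ steps, in which A sends fewer than $n$ numbers and B fewer than $n'$. Then A's estimate has order at most $p_k$, and B's estimate has order at most $p'_k$.*

For B to be accurate, $\gamma_0$ must lie very close to the span of A's gradients. But each of these gradients was fixed while $t$ could still be varied without A noticing. We differentiate along such variations to remove A's gradients one at a time, starting with the last. What remains is an approximate linear relation among the $\gamma_r$, and regularity limits how good this relation can be.

**Proof.** We replace every smooth function of $(x,y)$ by its Taylor series at the reference. In particular, $\gamma_r$ now denotes the series of $\gamma_r(t(x,y),x)$.

*Valuations.* Let $K$ be the field of fractions of $\mathbb R[[x-x^\circ,y-y^\circ]]$. For a series $a$, let $\nu(a)$ be the lowest degree that occurs in it, with $\nu(0)=\infty$. This extends to a discrete valuation on $K$, with valuation ring $\mathcal O=\{a:\nu(a)\ge0\}$. By the quotient rule, a partial derivative lowers $\nu$ by at most one. For a vector $a$ and a subspace $W$, put

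$$\nu(a)=\min_\alpha\nu(a_\alpha),\qquad \nu(a\bmod W)=\sup_{a'\in W}\nu(a-a').$$

We need one fact from linear algebra. If $a\notin W$, there is a vector $c$ with entries in $\mathcal O$ such that

$$\langle c,W\rangle=0\quad\text{and}\quad \nu(\langle c,a\rangle)=\nu(a\bmod W). \tag{10}$$

To see this, let $W\subset K^N$. The module $\mathcal O^N/(W\cap\mathcal O^N)$ is finitely generated and torsion-free, hence free. So there is a projection $\Pi$ of $K^N$ with kernel $W$ and entries in $\mathcal O$. For $a'\in W$ we have $\nu(\Pi a)\ge\nu(a-a')$, with equality at $a'=a-\Pi a$. A suitable row of $\Pi$ therefore satisfies (10).

We take the spans $W_k,W'_k$ over $K$, so that (7) continues to hold, and define

$$e_k=1+\nu(\nabla_yt\bmod W'_k),\qquad e'_k=1+\nu(\nabla_xs\bmod W_k).$$

Both sequences are positive and nondecreasing.

If B's estimate $\psi$ has order $p$, then $\nu(s-\psi)\ge p$. This is also true at the hard point, since a nonzero homogeneous polynomial cannot vanish on the positive orthant. Hence $\nu(\nabla_xs-\nabla_x\psi)\ge p-1$, and (7) gives $p\le e'_k$. In the same way, A's order is at most $e_k$.

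It remains to prove that $e_k\le p_k$ and $e'_k\le p'_k$, which we do by induction on $k$. By symmetry we treat only $e_k'$. Let A's turns be $k_1<\dots<k_j$, where $0\le j<n$. Put

$$\rho_i=e_{k_i-1},\qquad U_i=W_{k_i},\qquad \rho_0=0,\qquad U_0=\{0\}.$$

The $\rho_i$ are nondecreasing, and $\rho_i\le p_{k_i-1}$ by induction. By (6), $\nabla_xs$ is $\gamma_0$ times a unit of $\mathcal O$. In view of (9), it suffices to show that

$$\nu(\gamma_0\bmod U_j)\le\rho_1+\dots+\rho_j. \tag{11}$$

*Variations that A cannot see.* For $1\le i\le j$, apply (10) to $\nabla_yt$ and $W'_{k_i-1}$ to obtain a vector $c$. Define a derivation of $K$ by

$$\partial_i=(y_1-y_1^\circ)\,\langle c,\nabla_y\rangle .$$

It acts entrywise on vectors and satisfies

$$\nu(\partial_ia)\ge\nu(a),\qquad \nu(\partial_it)=\rho_i,\qquad \partial_i\gamma_r=(\partial_it)\,\gamma_{r+1},\qquad \partial_iU_i\subset U_i. \tag{12}$$

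The first three properties follow from the definition and the chain rule. For the last, $\partial_i$ annihilates $x$, and by (7) it annihilates $m_1,\dots,m_{k_i-1}$. The vectors that span $U_i$ are functions of these quantities, so they are annihilated too. The product rule then gives the inclusion.

*Removing the gradients.* Fix an integer $p\le\nu(\gamma_0\bmod U_j)$. For a polynomial $L=\sum_rc_rD^r$ in a formal symbol $D$, with coefficients in $K$, put

$$L\gamma=\sum_rc_r\gamma_r,\qquad \omega_i(L)=\min_r\big(\nu(c_r)-r\rho_i\big).$$

Call $L$ *$i$-good* if $\nu(L\gamma\bmod U_i)\ge p$. The polynomial $L_j=1$ is $j$-good, and $\omega_j(L_j)=0$. Working downwards, we construct nonzero $i$-good polynomials $L_i$ of degree at most $j-i$, such that

$$\omega_i(L_{i-1})=\omega_i(L_i). \tag{13}$$

Given $L_i=\sum_rc_rD^r$, write $L_i\gamma=\xi+\eta$ with $\xi\in U_i$ and $\nu(\eta)\ge p$. Define

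$$L^+=\sum_r(\partial_ic_r)D^r+(\partial_it)\sum_rc_rD^{r+1}.$$

By (12), $L^+\gamma=\partial_i\xi+\partial_i\eta$, where $\partial_i\xi\in U_i$ and $\nu(\partial_i\eta)\ge p$. The space $U_i/U_{i-1}$ has dimension at most one. So there are $\lambda,\mu\in K$ with $\min(\nu(\lambda),\nu(\mu))=0$ and $\lambda\xi+\mu\,\partial_i\xi\in U_{i-1}$. Then

$$L_{i-1}=\lambda L_i+\mu L^+$$

is $(i-1)$-good and has degree at most $j-i+1$.

To verify (13), let $\omega=\omega_i(L_i)$, and let $r$ be the largest index with $\nu(c_r)=\omega+r\rho_i$. By (12) we have $\omega_i(L^+)\ge\omega$, and hence $\omega_i(L_{i-1})\ge\omega$. There are two cases.

- If $\nu(\mu)>0$, then $\nu(\lambda)=0$. The coefficient of $D^r$ in $L_{i-1}$ is $\lambda c_r$ plus a term of higher valuation, so it has valuation $\omega+r\rho_i$.
- If $\nu(\mu)=0$, consider the coefficient of $D^{r+1}$, which is $\lambda c_{r+1}+\mu\,\partial_ic_{r+1}+\mu(\partial_it)c_r$. The last term has valuation $\omega+(r+1)\rho_i$. The other two have higher valuation, by the choice of $r$.

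In both cases (13) holds, and in particular $L_{i-1}\ne0$.

*Conclusion.* The degree bound and (13) give

$$\omega_{i-1}(L_{i-1})\le\omega_i(L_i)+(j-i+1)(\rho_i-\rho_{i-1}).$$

Summing over $i$ yields $\omega_0(L_0)\le\rho_1+\dots+\rho_j$.

By regularity, the matrix with columns $\gamma_0,\dots,\gamma_{n-1}$ and its inverse both have entries in $\mathcal O$, so this matrix preserves valuations. Since $\deg L_0\le j<n$, it follows that $\nu(L_0\gamma)=\omega_0(L_0)$. Finally, $L_0$ is 0-good, so

$$p\le\nu(L_0\gamma)\le\rho_1+\dots+\rho_j.$$

This proves (11). □

### 3.3 Interpolated bouncing

To attain the bound, each side maintains an interpolant of the other's bounce function. Interpolatory iteration is classical [Traub, 1964], and coupling two solvers through models built from earlier exchanges is familiar from [Vierendeels et al., 2007]. The point here is that one number can convey both a new interpolation node and the value at that node.

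Write $f^\circ=f(\cdot,x^\circ)$ and $h=f(\cdot,x)-f^\circ$. After A has spoken $j$ times, both sides will know nodes $t_1,\dots,t_j$ and the Newton interpolant

$$F(\tau)=f^\circ(\tau)+\sum_{i=1}^jh[t_1,\dots,t_i]\prod_{l<i}(\tau-t_l). \tag{14}$$

Brackets denote divided differences, with repeated nodes allowed. Both sides also know a similar interpolant $G$ of $g(\cdot,y)$, which starts as $g^\circ=g(\cdot,y^\circ)$. The current estimates are the solutions near the reference of

$$\hat t=G(f(\hat t,x)),\qquad \hat s=F(g(\hat s,y)). \tag{15}$$

On its turn, A sets $t_{j+1}=\hat t$ and sends the single number $h[t_1,\dots,t_{j+1}]$. B can then update $F$, because the new product in (14) involves only the old nodes. The updated interpolant satisfies $F(t_{j+1})=f(t_{j+1},x)$, so B recovers $t_{j+1}$ by solving

$$\tau=G(F(\tau)). \tag{16}$$

B's turns are symmetric.

**Theorem 2** *For every soft or hard reference there are constants $C,\varepsilon_0>0$ such that the following holds for every schedule and every $k$. Interpolated bouncing is a smooth protocol, and if $\varepsilon\le\varepsilon_0$, then after $k$ steps*

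$$|\hat t-t|\le(C\varepsilon)^{p_k},\qquad|\hat s-s|\le(C\varepsilon)^{p'_k}.$$

**Proof.** All constants below are independent of $k$ and of the schedule. Choose $R\le1$ such that $h$ is holomorphic and $O(\varepsilon)$ on the closed complex disc of radius $R$ about $t^\circ$, and similarly for B. Put $\kappa=8/(7R)$. For any $i$ points within $R/8$ of $t^\circ$, Cauchy's formula gives

$$|h[\tau_1,\dots,\tau_i]|\le O(\varepsilon)\,\kappa^{i}. \tag{17}$$

Suppose that all nodes so far are within $R/8$ of their reference values. For $|\tau-t^\circ|\le R/4$, the $i$th term of the sum in (14) is $O(\varepsilon)(3/7)^i$. Hence $F-f^\circ$ and its derivative are $O(\varepsilon)$ on the disc of radius $R/8$. The same is true of $G-g^\circ$.

Write each of the equations (15), (16), and B's version of (16), as the vanishing of a function. On a fixed small interval, this function is within $O(\varepsilon)$ in $C^1$ norm of $\tau-g^\circ(f^\circ(\tau))$ or of $\sigma-f^\circ(g^\circ(\sigma))$. By Lemma 1, these two functions have simple zeros at $t^\circ$ and $s^\circ$. So for small $\varepsilon_0$, each function has derivative bounded away from zero, and has a unique zero in the interval, within $O(\varepsilon)$ of the reference.

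By induction, all nodes stay within $R/8$, and (16) recovers them correctly. Each step is analytic in the speaker's evidence and the earlier messages, by the implicit function theorem and Cauchy's formula.

At the true value $s$, the equation for $\hat s$ has residual

$$s-F(g(s,y))=f(t,x)-F(t)=h[t_1,\dots,t_j,t]\prod_{i=1}^j(t-t_i).$$

Together with (17) and the bound on the derivative, this gives

$$\kappa|\hat s-s|\le C\varepsilon\prod_{i=1}^j\kappa|t-t_i|.$$

The node $t_i$ is A's estimate after step $k_i-1$. The symmetric inequality holds for $\hat t$. Induction with (9) now bounds $\kappa|\hat s-s|$ by $(C\varepsilon)^{p'_k}$ and $\kappa|\hat t-t|$ by $(C\varepsilon)^{p_k}$. Since $\kappa\ge1$, the theorem follows. □

Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\ \mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers.

**Corollary** *At a regular reference, with $k<\min(n,n')$, the highest order that a smooth protocol of $k$ steps can give to one side is exactly $\mathrm{Fib}_{k+2}$. The highest order that it can give to both is exactly $\mathrm{Fib}_{k+1}$.*

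**Proof.** By induction on (8), the smaller of $p_k,p_k'$ is at most $\mathrm{Fib}_{k+1}$ and the larger is at most $\mathrm{Fib}_{k+2}$. The alternating schedule attains both values. Now apply Theorems 1 and 2. □

### 3.4 Comparing IPF-BP and interpolated bouncing

Suppose that IPF-BP starts from $t^\circ$, and that each side is run to convergence between crossings of the edge. The algorithm then alternates the updates $s\leftarrow f(t,x)$ and $t\leftarrow g(s,y)$. Each crossing multiplies the error by a difference quotient of $f$ or $g$.

At a soft reference with $\partial_tf\,\partial_sg\ne0$, the order therefore stays at one. At a regular hard point with $n,n'\ge2$, these quotients have valuation exactly one, so each crossing adds one to the order. For $n,n'>10$, the orders at the hard point are as follows.

| Numbers sent | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
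| IPF-BP | 2 | 3 | 4 | 5 | 6 | 7 | 11 |
| Best smooth protocol | 2 | 3 | 5 | 8 | 13 | 21 | 144 |

Theorem 1 also bounds the usual order of convergence of iterative methods. Suppose that one smooth iteration exchanges $k<\min(n,n')$ numbers, and turns a shared guess with error $\delta$ into an estimate with error $O(\delta^p)$, locally uniformly in the evidence. Fixing the guess at the solution for a regular reference gives a protocol of order $p$. Hence $p\le\mathrm{Fib}_{k+2}$.

The proofs of Theorems 1 and 2 use only that (4) is a scalar analytic system, that $\partial_tf\,\partial_sg\neq1$, and that the reference is regular. They therefore apply to the equation $\sum_{i<n}(x_i+y_i)t^i=0$ of Luo and Tsitsiklis, at any simple root where B's polynomial has nonzero derivative. Take $f(t,x)=\sum_i x_it^i$, and let $g(\cdot,y)$ be the local inverse of $t\mapsto-\sum_i y_it^i$. Regularity holds because the Wronskian of $1,t,\dots,t^{n-1}$ never vanishes.

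## 4 The Cost of Exact Inference

We now allow any number of states and count messages over the whole tree. Each hidden node is a processor that knows the potentials and the evidence on its adjacent leaves. Following a fixed schedule, processors send real numbers along hidden edges, and at the end each outputs its own belief. Here we only require messages and outputs to be $C^1$ functions of what the processor knows.

We first show that no change in A's evidence can go unnoticed, to first order, along a whole curve of incoming messages. The argument with hyperplanes is standard in the study of critical points of products of linear forms, see [Cohen et al., 2011].

**Lemma 3** *Assume general position at $(uv)$, and let $t^\circ$ be the true message at the hard point. There are neighborhoods $\mathcal T$ of $t^\circ$ and $\mathcal X$ of $0$ on which $\partial_xf$ has rank $d$, and such that for every $x\in\mathcal X$ and nonzero $c\in\mathbb R^n$, the equation $\partial_xf(t,x)\,c=0$ has finitely many solutions $t\in\mathcal T$.*

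**Proof.** We may replace $f$ by $b$. The claim about the rank follows from (5) and the independence of $\pi_0,\dots,\pi_d$.

Put $c_0=-\sum_{\alpha\ge1}c_\alpha$ and $S=\{\alpha\ge0:c_\alpha\ne0\}$. At $x=0$, formula (5) turns the equation into

$$\sum_{\alpha\in S}\frac{c_\alpha\pi_\alpha}{\langle z,\pi_\alpha\rangle}=0. \tag{18}$$

Consider its solutions in complex projective space, with the pairing extended bilinearly. If there were infinitely many, their closure would be a projective variety of positive dimension, and would meet every hyperplane. Some sequence of solutions would then tend to a point $z^*\ne0$ for which

$$S^*=\{\alpha\in S:\langle z^*,\pi_\alpha\rangle=0\}$$

is nonempty. By general position, $|S^*|\le d$ and the vectors $\pi_\alpha$ with $\alpha\in S^*$ are independent. Apply to (18) a linear functional that annihilates all but exactly one of them. As $z\to z^*$, exactly one term is unbounded, which is a contradiction.

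So for each unit vector $c$ there is a small complex ball about $t^\circ$ whose boundary contains no solution when $x=0$. By continuity this remains true for all nearby $(x,c)$. The solutions inside the ball then form a compact analytic subset of $\mathbb C^d$, and such a set is finite. Cover the unit sphere by finitely many of these neighborhoods of $c$, and intersect the corresponding balls and neighborhoods of $x=0$. □

**Theorem 3** *Assume general position at every hidden edge, and let $\ell_e$ be the smaller of the numbers of leaves on the two sides of $e$. There is a neighborhood of the hard point such that any $C^1$ protocol that is exact on a nonempty open set of soft evidence in this neighborhood sends at least*

$$(q-1)(1+\ell_e)$$

*numbers across each hidden edge $e$. A single analytic protocol, exact for all soft evidence, attains this bound on all hidden edges at once.*

**Proof.** For the upper bound, choose a hidden node whose removal leaves no component with more than half of the leaves. Send all the evidence toward it, which takes $d\ell_e$ numbers on edge $e$. Then send the true BP messages outward, which takes $d$ numbers per edge. Each node knows its incoming message and all the evidence beneath it, so it can compute its belief and its outgoing messages by solving (2).

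For the lower bound, choose the neighborhood so that Lemma 3 applies to both sides of every hidden edge. Fix one such edge. The numbers that cross it form a two-party $C^1$ protocol, in which A sends $j$ numbers and B sends $j'$. In the spirit of [Luo and Tsitsiklis, 1991], we examine the evidence that is consistent with the exchange just before the decisive message.

We now regard $W_k$ and $W'_k$ as real subspaces that depend on $(x,y)$. Say that B is *informed* at step $k$ if the rows of $\partial_xs$ lie in $W_k$. Say that A is informed if the rows of $\partial_yt$ lie in $W'_k$. The rank of a continuous matrix is locally constant on a dense open set. We can therefore pass to a smaller open set on which all these subspaces have constant dimension, and on which each side is, at each step, informed either everywhere or nowhere.

By (6) and Lemma 3, both $\partial_xs$ and $\partial_yt$ have rank $d$. Thus neither side is informed at the start. By exactness and (7), both are informed at the end. In particular $j,j'\ge d$.

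Let $k$ be the first step at which a side is informed, and suppose by symmetry that it is B. Since A is not informed at step $k-1$, at any chosen point there is a vector $c'\perp W'_{k-1}$ with $\partial_yt\,c'\ne0$. Projecting $c'$ orthogonally onto $(W'_{k-1})^\perp$ at nearby points gives a continuous vector field in the $y$ variables. By Peano's theorem it has an integral curve through the chosen point, with $x$ fixed.

Along this curve $t$ takes infinitely many values. By (7), the messages $m_1,\dots,m_{k-1}$ are constant along it, and hence so is $W_k$.

If $j<n$, there is a fixed nonzero vector $c\perp W_k$. Since B is informed, $\partial_xs\,c=0$ along the curve. By (6), $\partial_xf(t,x)\,c=0$ for infinitely many $t$, which contradicts Lemma 3. Therefore $j\ge n$, and

$$j+j'\ge\min(n,n')+d=d(\ell_e+1).\qquad\square$$

For a chain of $N$ hidden nodes with one clamped leaf each, and generic potentials, the optimal total is

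$$(q-1)\left(N-1+\left\lfloor N^2/4\right\rfloor\right).$$

If the same leaves carry likelihoods instead of prescribed marginals, BP needs only $2(q-1)(N-1)$ numbers. The gap persists when the evidence is arbitrarily close to hard.

## 5 Discussion

The failure of IPF-BP to terminate reflects a property of generalized inference itself. For generic potentials, no differentiable choice of messages gives exact beliefs with a number of messages per edge that is bounded independently of the tree. The rate of convergence, on the other hand, can be improved a great deal. Across an edge of a binary model, the order of accuracy can grow asymptotically by the golden ratio per number sent, and no faster, until one side has sent as many numbers as it holds.

These results have three limits.

- They count real numbers, and say nothing about bits or local running time. In particular, Theorem 2 treats each side of the edge as one processor.
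- Theorem 1 concerns a fixed smooth protocol as $\varepsilon\to0$. It does not cover nonsmooth protocols tuned to a fixed tolerance. For those, logarithmically many adaptive continuous measurements suffice to approximate the whole evidence vector [Krieg et al., 2024].
- The lower bounds need some nondegeneracy. If $\Psi_{uv}$ has rank one, for example, the two sides need not communicate at all.

For $q>2$ we have determined the exact cost but not the optimal order. The bounce function then has several arguments, and we do not know what replaces the recursion (8).
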